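# What Is a Deadline Worth in On-Line ON-OFF Control?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line ON-OFF control in the model of Miao, Xu and Jiang, where identical tasks have a common relative deadline $d$ and the server pays to wake up, to idle and to work. We ask how the best competitive ratio depends on the time that tasks can wait. For deterministic controllers we find the exact ratio for all parameter values. For randomized controllers we reduce the problem to serving instantaneous requests within time windows, and prove that waiting lowers the ski rental constant $e/(e-1)\approx1.582$ to exactly
$$c=\tfrac12\left(1+\cot\tfrac12\right)=1.4152\ldots$$
This ratio is attainable if and only if the windows are guaranteed to last at least $1/c$ of the break-even time. The resulting controller is $c$-competitive in the original model whenever $d$ is at least the break-even time. We also show that the timer controllers previously proposed for this model do not have their stated ratios.

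## 1 Introduction

Many Discrete Event Systems (DESs) save energy by sleeping between tasks and pay a fixed cost to wake up. If tasks must be served on arrival, deciding when to sleep is the ski rental problem, whose optimal competitive ratios are $2$ and, with randomization, $e/(e-1)$ [2]. Real-time tasks, however, may wait until their deadlines. A sleeping system can then collect several tasks for one wake-up, and so can the off-line optimum against which it is measured. This raises a question: *does the freedom to wait make on-line control easier, and how much waiting is enough?*

The model of Miao, Xu and Jiang [1] isolates this question. Their bound on the arrival rate lets a single server postpone its wake-up to the last feasible moment without knowing the future, so only the decision to sleep is uncertain. They state the optimal ratios $(\gamma+2)/(\gamma+1)$ and $(\gamma+1.58)/(\gamma+1)$, where $\gamma$ is the cost of a task divided by the cost of a wake-up. Neither expression involves the deadline. We show that the deadline matters, and that both statements need correction.

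We make two main contributions.

*(i)* We determine the optimal deterministic ratio for every choice of parameters (Theorem 1).

*(ii)* We determine the optimal randomized ratio for requests with enough slack, and exactly how much slack is enough (Theorems 2 and 3). In the model of [1] this replaces $1.58$ by $c$ for long deadlines. For the part of the cost that a controller can influence, $c$ is best possible (Theorem 4). For the total cost, a gap between $1.366$ and $1.416$ remains.

Section 2 reviews earlier work and Section 3 gives the model. Sections 4 and 5 treat off-line and on-line control, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

One line of research concerns power-down with hard deadlines. The off-line single-server problem is solvable in polynomial time [3]. Irani, Shukla and Gupta [4] use procrastination for on-line control with speed scaling. At fixed speed, Chen et al. [5] give a 4-competitive algorithm that uses two processors on inputs feasible for one, and a lower bound of 2.06. They also observe that procrastination with a break-even timer performs badly in their model. Liang, Iwama and Liao [6] improve the bounds to 3 and 2.1. Bidlingmaier [7] relates the problem with unlimited processors to on-line machine minimization. Our deterministic controller limits the total idle time after a wake-up, an idea found in [4, 6]. Unlike these works, we use one server of fixed speed, allow randomization, and obtain ratios that depend on the slack.

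A second line concerns rent-or-buy problems. The ratio $e/(e-1)$ is optimal for ski rental [2], TCP acknowledgment [8] and covering with maximum delay [9]. Li, Markarian and Meyer auf der Heide [10] study leasing with deadlines, with ratios that grow with the number of lease types and the longest window. We borrow a standard method from this line: compute a deterministic lower bound on-line, drive a fractional solution by it, and round with one random number [9, 11]. Lemmas 4 and 5 adapt that method. What is new is the fractional solution of Theorem 2, which goes below $e/(e-1)$, and the matching lower bounds.

## 3 System Model and Problem Formulation

We use the model of [1]. Tasks $1,\dots,N$ arrive at times $a_1\le\dots\le a_N$ and are served in that order. Task $j$ needs service time $\beta>0$ and must finish by $a_j+d$. The system is initially OFF. A maximal closed interval during which it is ON is an **Active Period (AP)**. Each AP costs $C_W>0$. Idle time costs $C_I>0$ per unit, and busy time costs $C_B\ge C_I$ per unit.

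**Assumption 1** ([1]). Let $K=\lfloor d/\beta\rfloor\ge2$. Then $a_{j+K}\ge a_j+d$ whenever $j+K\le N$.

We measure cost in units of $C_W$ and time in units of the *break-even time* $C_W/C_I$. A wake-up and a unit of idle time then cost 1 each, and a task costs $\gamma\ge\beta$. The total cost is
$$J=H+N\gamma,$$
where the *overhead* $H$ is the number of APs plus the idle time. Only $H$ depends on the controller. Stars denote off-line optima.

An on-line controller must meet all deadlines without knowing future arrivals. It is *$\rho$-competitive* if $E[J]\le\rho J^*+C$ for a constant $C$ and all inputs. The input is fixed independently of the controller's random choices. Competitiveness *for overhead* is defined with $H$ in place of $J$. Our upper bounds have $C=0$, and our lower bounds allow any $C$.

**Definition 1.** In the **window problem**, requests $j=1,\dots,n$ have release times $r_1<\dots<r_n$. Request $j$ has a due time $b_j\ge r_j$, revealed at $r_j$, and *slack* $w_j=b_j-r_j$. A schedule is a finite family of disjoint closed intervals (APs, possibly single points) whose union meets every window $[r_j,b_j]$. Its cost $H$ is the number of APs plus their total length.

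## 4 Off-line Control

We first remove the service times. Imagine a *reference server* that is always ON. Its maximal busy periods divide the tasks into *groups*. To a group $G$ with first task $f$ we associate the request
$$r_G=a_f-(f-1)\beta,\qquad b_G=\min_{j\in G}\,(a_j+d-j\beta).$$
The reference server finishes task $j\in G$ at $r_G+j\beta$. Thus the slack $w_G$ is the smallest margin by which it meets a deadline in $G$.

**Lemma 1.** *These requests form an instance of the window problem whose optimal cost is the optimal overhead $H^*$. Moreover,*
$$w_G\ge d-\min(|G|,K)\,\beta\ge0.\tag{1}$$

So queueing produces windows of different lengths even though all tasks are alike.

Next we construct a lower bound on $H^*$ that can be computed on-line. We maintain a *value* $V$, a *reserve* $U$ and a *checkpoint* $A$. Initially $V=U=0$ and $A=-\infty$. They follow two rules.

1. While $U>0$, $V$ increases and $U$ decreases, both at rate 1. While $U=0$, both are constant.
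2. At any time $t$, as long as some released request has $r_j>A$ and $b_j\le t+U$, take the latest such request and set $A:=r_j$ and $U:=1+V(r_j)-V(t)$.

All applications of Rule 2 at one instant form one *update*. We write $U(t)$ and $A(t)$ for the values after any update at $t$. Let the updates occur at $t_1<\dots<t_p$ and produce checkpoints $A_1<\dots<A_p$. Then $t_1=\min_j b_j$, $A_p=r_n$, and
$$U(t)=1+V(A(t))-V(t)\in[0,1]\qquad(t\ge t_1).\tag{2}$$
Update $i$ raises $U$ by $m_i$, where $m_1=1$ and $m_i=V(A_i)-V(A_{i-1})$ for $i\ge2$.

**Lemma 2.** $H^*\ge1+V(r_n)$.

## 5 On-line Control

### 5.1 Starting an AP

A controller for the window problem is *lazy* if it wakes up exactly when an unserved request becomes due. This is the wake-up rule of [1], expressed in terms of windows.

In the other direction, suppose that every slack has the form $w_j=d-n_j\beta$ for a positive integer $n_j$. The *burst realization* of the instance has $n_j$ tasks arriving at time $r_j+\beta\sum_{i<j}n_i$. Its groups give back the original requests.

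**Lemma 3.** *(i) Every lazy on-line controller for the window problem gives a feasible on-line controller for tasks with the same overhead. (ii) On instances whose burst realizations satisfy Assumption 1, every on-line controller for tasks gives an on-line controller for the window problem with the same overhead.*

All our controllers are lazy. Our lower bounds hold for arbitrary controllers.

### 5.2 Ending an AP

The controllers of [1, Lemmas 7 and 8] restart a timer whenever the queue empties, and sleep if it expires. The timer is either 1 or a random number with density $e^x/(e-1)$ on $[0,1]$. The analysis there takes the worst case to have one task in each AP. The following input is worse.

**Example 1.** Let $\gamma=\beta$, let $S$ be a multiple of a small $\delta>0$, and let $d=S+1$. Tasks arrive at $0$ and at $d+\delta,d+2\delta,\dots,d+S$. Let $\beta\to0$. Two APs without idling suffice, so $J^*\le2+o(1)$.

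The deterministic timer does not expire during the stream, so its cost is at least $S$. Its ratio is therefore unbounded as $S$ grows. For the random timer, as $\delta\to0$, the time until the first sleep during the stream becomes exponential with mean $e-1$. One more wake-up and one final timer follow. As $S\to\infty$, the cost tends to $2+(e-1)+1/(e-1)>4.3$, so the ratio exceeds 2. Repeating the input at long intervals gives the same conclusions as $N\to\infty$.

#### 5.2.1 Deterministic Controller

Let $\lambda$ be the least number in $[\frac12,1]$ such that
$$\frac{1-d+\nu\beta}{\lambda+\nu\gamma}\le\frac{\lambda}{\lambda+\gamma}\qquad\text{for }\nu=1,\dots,K.\tag{3}$$
At $\lambda=1$ all these inequalities are strict, so $\lambda$ exists and is less than 1.

The *budget controller* is lazy. When it is woken by a request of slack $w$, it sleeps as soon as its queue is empty and its total idle time in that AP has reached
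$$\theta=\max(2\lambda-1,\ \lambda-w).$$
New arrivals do not renew this budget.

**Theorem 1.** *For all $d$, $\beta$ and $\gamma$, the optimal deterministic competitive ratio is*
$$\frac{\gamma+2\lambda}{\gamma+\lambda},$$
*and the budget controller attains it.*

Since $\lambda<1$, this is always smaller than $(\gamma+2)/(\gamma+1)$. If $d\ge\frac12+2\gamma$, then (3) holds with $\lambda=\frac12$. In that case it is optimal never to idle, and the ratio is $(2\gamma+2)/(2\gamma+1)$.

#### 5.2.2 Randomized Controller

For $t\ge t_1$, let $\ell(t)=\max\{r_j:b_j\le t\}$ be the latest release among the requests already due. A *clock* is a nonnegative, nondecreasing, right-continuous function $R$ such that $R(t)$ depends only on the requests released by time $t$.

The *controller with clock $R$* draws one number $\xi$ uniformly from $[0,1)$ and puts $I(t)=\lfloor R(t)+\xi\rfloor$. It wakes up lazily. It sleeps at the first time $t$, possibly the wake-up time itself, at which $I(t)>I(\ell(t))$. We write $x^+=\max(x,0)$.

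**Lemma 4.** *The controller with clock $R$ satisfies*
$$E[H]\le1+R(r_n)+\int_{t_1}^\infty P(t)\,dt,\qquad\text{where }P(t)=\big(1-R(t)+R(\ell(t))\big)^+.$$

A first choice of clock recovers the guarantee stated in [1], with a different controller.

**Lemma 5.** *There is a clock with $E[H]\le\frac e{e-1}H^*$ on every instance of the window problem. For tasks, its competitive ratio is at most $(\gamma+\frac e{e-1})/(\gamma+1)$.*

To exploit slack, let $c=\frac12(1+\cot\frac12)$ and define, for $0\le y\le1$,
$$h(y)=1-c+\frac{\sin(y-\frac12)+\cos(y-\frac12)}{2\sin\frac12}.$$
This function is increasing and concave, and it satisfies
$$h(0)=0,\qquad h(1)=1,\qquad h'(y)=c-1+h(1-y).\tag{4}$$
The *checkpoint clock* is zero before $t_1$. If exactly $k\ge1$ updates have occurred by time $t$, it equals
$$R(t)=\sum_{i=2}^k h(m_i)+h\big(V(t)-V(A_k)\big).\tag{5}$$
In words, we cut $[0,V(t)]$ at the values of the checkpoints and add up $h$ over the lengths of the pieces. An update splits the last piece in two. Since $h$ is subadditive, $R$ is nondecreasing.

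**Theorem 2.** *On every instance of the window problem, the controller with the checkpoint clock satisfies*
$$E[H]\le cH^*+(c-1)\sum_{j:\,w_j<1/c}(1-w_j).$$

The sum vanishes when every slack is at least $1/c=0.7065\ldots$ Neither the ratio nor this threshold can be improved.

**Theorem 3.** *Let $\rho(\sigma)$ be the infimum of the randomized competitive ratios for the window problem with all slacks at least $\sigma$. Then*
$$\rho(\sigma)=c\quad\text{if }\sigma\ge1/c,\qquad\qquad c<\rho(\sigma)\le\frac e{e-1}\quad\text{if }0\le\sigma<1/c.$$

We now return to identical tasks. By (1), a short window requires a large group, and the service cost of that group pays for the extra term in Theorem 2.

**Theorem 4.** *The following hold under Assumption 1.*

*(i) The controller with the checkpoint clock is $c$-competitive if $d\ge1$. It is $(\gamma+c)/(\gamma+1)$-competitive if $d\ge1+2\gamma$.*

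*(ii) Fix $\sigma\ge1/c$, and consider inputs on which the reference server finishes every task at least $\sigma$ before its deadline. The same controller is $c$-competitive for overhead. For every $\rho<c$ there are $d$ and $\beta$ for which no randomized controller is $\rho$-competitive for overhead on these inputs.*

*(iii) Fix $d$ and $\rho<(1+\sqrt3)/2=1.366\ldots$ For all sufficiently small $\gamma$, no randomized controller is $\rho$-competitive for total cost.*

For illustration, the worked example of [1] has $d=1$ and $\beta=\gamma=0.1$ in our units. The formulas of [1] give about $1.91$ and $1.53$. The optimal deterministic ratio is in fact $11/6\approx1.83$, and the randomized ratio is below $1.42$.

## 6 Conclusions

The freedom to wait makes on-line ON-OFF control easier, but only up to a point. The deterministic ratio has reached its final value by $d=\frac12+2\gamma$, where it is optimal never to idle. The randomized ratio for overhead falls from $e/(e-1)$ to $c$, and in the window problem slack beyond $1/c$ break-even times brings no further gain. We have not determined $\rho(\sigma)$ for $0<\sigma<1/c$. The exact randomized ratio for the total cost of identical tasks also remains open. For $d\ge1$ and $\gamma\to0$, it lies between $(1+\sqrt3)/2$ and $c$.

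## Appendix

**Proof of Lemma 1.** The first task $f'$ of the group after $G$ arrives later than $r_G+(f'-1)\beta$. Hence release times strictly increase.

At the reference server, task $j\in G$ waits for time $v_j=(j-f)\beta-(a_j-a_f)\le(|G|-1)\beta$. Assumption 1 gives $a_j-a_f\ge\lfloor(j-f)/K\rfloor K\beta$, so also $v_j\le(K-1)\beta$. Since $w_G=d-\beta-\max_{j\in G}v_j$, we obtain (1).

Given a schedule for the tasks, let $\pi(t)$ be $t$ minus the busy time up to $t$. The function $\pi$ is continuous and nondecreasing. It maps the APs to disjoint intervals whose total length is the idle time. Suppose that the first task of $G$ starts at $s$ and that $j\in G$ finishes at $x_j$. Then
$$r_G\le\pi(s)\le\pi(x_j)=x_j-j\beta\le a_j+d-j\beta.$$
So $\pi(s)\in[r_G,b_G]$, and the images form a window schedule with the same overhead.

Conversely, given a window schedule, let $s_G$ be its first ON time in $[r_G,b_G]$. These times are nondecreasing in $G$. Insert the service of $G$ into the AP at $s_G$, so that $j\in G$ is served during $[s_G+(j-1)\beta,\ s_G+j\beta]$. This is feasible because $a_j\le r_G+(j-1)\beta$ and $b_G+j\beta\le a_j+d$. The overhead is unchanged. ∎

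**Proof of Lemma 2.** We first show that if $V(y)>V(x)+1$, then some window lies inside $(x,y)$. By (2), $A(y)>x$. Consider the first application of Rule 2 to a request with $r_j>x$, say at time $t$. Just before it, $V(t)+U\le V(x)+1$ and $b_j\le t+U$. Since $V$ is nondecreasing and 1-Lipschitz,
$$V(b_j)\le V(t)+U\le V(x)+1<V(y).$$
Thus $b_j<y$, as claimed.

Now take any feasible schedule. Its first AP starts by $t_1$, when $V=0$, and its last AP ends no earlier than $r_n$. During an AP, $V$ rises by at most the length of that AP. Between consecutive APs it rises by at most 1, because no window lies in the gap. Hence $V(r_n)\le H-1$. ∎

**Proof of Lemma 3.** *(i)* Use the insertion in the proof of Lemma 1. Suppose that the system is ON with an empty queue at real time $t+k\beta$, having served $k$ tasks. The tasks seen so far are exactly those in groups with $r_G\le t$. The window controller's decision at time $t$ can therefore be computed.

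If the system is OFF after $k$ tasks, the lazy wake-up occurs at real time
$$\min_{j>k}\big(a_j+d-(j-k)\beta\big).$$
By Assumption 1, replacing $j$ by $j+K$ cannot decrease this expression. So the minimum is attained at some $j\le k+K$, and for this $j$ the expression is at least $a_j$. The wake-up time is thus determined by tasks that have arrived by then.

*(ii)* Use the map $\pi$. When burst $j$ arrives, the busy time is at most $\beta\sum_{i<j}n_i$, so $\pi\ge r_j$. Hence the image schedule before $r_j$ does not depend on request $j$ or later requests. ∎

**Proof of Theorem 1.** Put $\kappa=\lambda/(\lambda+\gamma)$. The claimed ratio is $1+\kappa$.

*Upper bound.* Let the controller have $\alpha$ APs in the window problem. Write the $k$-th as $[b_k,b_k+\theta_k]$, where $[r_k,b_k]$ is the window that caused the wake-up. Then $r_{k+1}>b_k+\theta_k$.

Suppose that an off-line AP meets $q\ge2$ of these $\alpha$ windows. It covers the gap after the first of them. It also covers each of the $q-2$ inner windows together with the gap after it. Since $\theta_k\ge2\lambda-1$ and $w_k+\theta_k\ge\lambda$, its cost is at least
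$$1+(2\lambda-1)+(q-2)\lambda=q\lambda.$$
The same bound is clear for $q\le1$. Hence $H^*\ge\alpha\lambda$.

Let $n_k$ be the smaller of $K$ and the size of the group that caused wake-up $k$. By (1) and (3),
$$1+\theta_k-\lambda=\max(\lambda,1-w_k)\le\kappa(\lambda+n_k\gamma).$$
Summing and using $\sum n_k\le N$ gives $J\le(1+\kappa)(\alpha\lambda+N\gamma)\le(1+\kappa)J^*$.

*Lower bound.* Fix a deterministic controller and $\varepsilon>0$. We issue $M+1$ requests, realized by bursts of sizes $n_k\le K$ with $n_1=1$. After request $k$, let $\theta_k\ge0$ be the largest number such that the controller, given no further request, is ON throughout $(b_k,b_k+\theta_k]$. It is finite for a competitive controller. Release the next request at $b_k+\tau_k$, where $\tau_k=\theta_k+\varepsilon$.

In real time, successive bursts are $w_k+\tau_k+n_k\beta>d$ apart, so Assumption 1 holds. The controller pays overhead at least $1+\theta_k$ during $(b_k,b_{k+1}]$. With sums over $k=1,\dots,M$,
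$$J\ge\sum(1+\tau_k+n_{k+1}\gamma)-M\varepsilon.$$
We choose the burst sizes so that
$$\sum(1+\tau_k+n_{k+1}\gamma)\ge(1+\kappa)(J^*-1-\gamma).\tag{6}$$
Since $J^*\ge M\gamma$, letting $M\to\infty$ and then $\varepsilon\to0$ will finish the proof.

*Case 1: $\lambda=\frac12$.* Take all $n_k=1$. The AP $[b_k,r_{k+1}]$ serves requests $k$ and $k+1$ at cost $1+\tau_k$. Use these APs for all odd $k$, or for all even $k$, and serve any leftover request alone. Averaging the two schedules gives $H^*\le1+\frac12\sum(1+\tau_k)$. Also $1+\tau+\gamma\ge(1+\kappa)(\frac{1+\tau}2+\gamma)$ for all $\tau\ge0$. This proves (6).

*Case 2: $\lambda>\frac12$.* By minimality, equality holds in (3) for some $\nu$. Put $X_1=Y_1=1$ and
$$X_{k+1}=\min(X_k+1,\ Y_k+\tau_k),\qquad Y_{k+1}=\min(X_k+1,\ X_{k+1}+w_{k+1}).$$
By induction, the first $k$ requests can be served at cost at most $X_k$, and at cost at most $Y_k$ by a schedule that is ON at $b_k$. Indeed, in each minimum the first term adds a point AP and the second extends an AP.

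Let $y_k=X_{k+1}-X_k$ and $\mu_k=Y_k-X_k$. Then
$$\tau_k\ge y_k-\mu_k,\qquad\mu_1=0,\qquad\mu_{k+1}=\min(1-y_k,\ w_{k+1})\ge0.$$
The number $y_k$ does not depend on $n_{k+1}$. If $y_k\ge\lambda$, choose $n_{k+1}=1$, so that $1-\mu_{k+1}\ge y_k\ge\kappa(y_k+\gamma)$. Otherwise choose $n_{k+1}=\nu$, so that
$$1-\mu_{k+1}\ge1-d+\nu\beta=\kappa(\lambda+\nu\gamma)\ge\kappa(y_k+\nu\gamma).$$
Since $\sum\mu_k\le\sum\mu_{k+1}$, the left side of (6) is at least
$$\sum(y_k+n_{k+1}\gamma+1-\mu_{k+1})\ge(1+\kappa)\sum(y_k+n_{k+1}\gamma).$$
Finally, $H^*\le X_{M+1}=1+\sum y_k$, which gives (6). ∎

**Proof of Lemma 4.** Suppose that there are $\alpha$ APs, and let $s_1<s_2<\dots$ be the sleep times. Clearly $I(s_1)\ge1$. The request that causes wake-up $k\ge2$ is released after $s_{k-1}$. Thus $\ell(s_k)>s_{k-1}$, and $I(s_k)>I(\ell(s_k))\ge I(s_{k-1})$. If $\alpha\ge2$, then $s_{\alpha-1}<r_n$. Therefore $\alpha\le1+I(r_n)$, and $E[I(r_n)]=R(r_n)$.

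If the system is ON at $t$ and $t$ is not a sleep time, then $I(t)=I(\ell(t))$. This equality has probability $P(t)$. Integration bounds the expected length of the APs. ∎

The next two proofs use a consequence of Rule 2:
$$A(t)<r_j\le t\ \Longrightarrow\ b_j>t+U(t).\tag{7}$$
In particular, $\ell(t)\le A(t)$.

**Proof of Lemma 5.** Let $\rho=e/(e-1)$ and $\psi(u)=(e-e^{1-u})/(e-1)$. Then $\psi(0)=0$, $\psi(1)=1$, $\psi+\psi'=\rho$, and $\psi'$ is decreasing. Use the clock $R(t)=\int_{-\infty}^t\psi'(U)\,dV$.

For $s\le t$ we have $U(s)\le1+V(A(t))-V(s)$. Hence
$$R(t)-R(\ell(t))\ge R(t)-R(A(t))\ge\int_{U(t)}^1\psi'(u)\,du=1-\psi(U(t)).$$
So $P\,dt\le\psi(U)\,dt=\psi(U)\,dV$. After $r_n$ we have $U\le1+V(r_n)-V$, so that part of the integral is at most $\int_0^1\psi=\rho-1$. Lemmas 4 and 2 give
$$E[H]\le1+\int_{-\infty}^{r_n}(\psi'+\psi)(U)\,dV+\rho-1=\rho\,(1+V(r_n))\le\rho H^*.$$
The statement for tasks follows from Lemmas 1 and 3 and $H^*\le N$. ∎

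**Proof of Theorem 2.** Using (4), define
$$g(u)=1-h(1-u)=c-h'(u),\qquad\varphi(u)=\int_0^ug=cu-h(u).$$
The function $g$ increases from 0 to 1. Hence $\varphi$ is convex, $\varphi(1)=c-1$, and $0\le\varphi(u)\le(c-1)u$. Put $Q_k=\sum_{i=2}^kh(m_i)$.

*Step 1: the clock at a checkpoint.* We claim that
$$R(A_k)\le Q_k.\tag{8}$$
This is clear if $A_k<t_1$. Otherwise, let $i$ be the last update made by time $A_k$. Since $A_i\le t_i\le A_k$, we have $i\le k$. Subadditivity gives $R(A_k)=Q_i+h(m_{i+1}+\dots+m_k)\le Q_k$.

*Step 2: extensions.* Call update $i$ an *extension* if $U(t_i-)>0$. Just before an extension, $t+U(t)$ is constant. By (7), each request with $A_{i-1}<r_j<t_i$ is then due after $t_i+U(t_i-)$. The update must therefore be caused by a request released at $t_i$, and that request is due before all those just mentioned. Consequently
$$A_i=t_i,\qquad U(t_i)=1,\qquad U(t_i-)=1-m_i,\qquad R(t_i)=Q_i.$$

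Call extension $i$ *recent* during $[t_i,t_i+1/c)$. The reserve stays positive on this interval, so any further update in it is also an extension. Fix $t\ge t_1$, and let $k$ updates have occurred by $t$. The recent extensions are then the updates $i+1,\dots,k$ for some $1\le i\le k$. By (2) and (5),
$$L(t):=1+Q_i-R(t)=g(U(t))-\sum_{l\text{ recent at }t}h(m_l).\tag{9}$$

*Step 3: comparing $P$ with $L$.* If $\ell(t)\le A_i$, then (8) gives $P(t)\le L(t)^+$.

Otherwise $A_{l-1}<\ell(t)\le A_l$ for some recent extension $l$. By Step 2, the request $j$ released at $t_l$ has the earliest due time among those released in $(A_{l-1},A_l]$. Hence $\ell(t)=r_j=t_l$ and $b_j\le t<r_j+1/c$. In particular, $w_j<1/c$. Since $V$ grows at rate 1 on $[r_j,t]$, subadditivity gives $R(t)-R(r_j)\ge h(t-r_j)$. So $P(t)\le g(1-t+r_j)$. The integral of this bound over $[b_j,r_j+1/c)$ is at most $\varphi(1-w_j)$. Therefore
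$$\int P\le\int L^++(c-1)\sum_{j:\,w_j<1/c}(1-w_j),\tag{10}$$
where the integrals run from $t_1$ to $\infty$.

*Step 4: integrating $L^+=L+(-L)^+$.* Between updates, $\frac{d}{dt}\varphi(U)=-g(U)$. The reserve starts and ends at zero, so $\int g(U)$ is the sum of the jumps of $\varphi(U)$. From (9),
$$\int L=\sum_{l\text{ not an extension}}\varphi(m_l)+\sum_{l\text{ an extension}}\Big(\varphi(1)-\varphi(1-m_l)-\frac{h(m_l)}c\Big).$$

If $L(t)<0$, there is a recent extension. For the oldest one, $l=i+1$, the inequality $h(y)\le cy$ gives $R(t)-Q_i\le h(m_l)+c(t-t_l)$. Hence
$$\int(-L)^+\le\sum_{l\text{ an extension}}\int_0^{1/c}\big(h(m_l)+cs-1\big)^+ds=\sum_{l\text{ an extension}}\frac{h(m_l)^2}{2c}.$$

For $0\le y\le1$ we have
$$\varphi(1)-\varphi(1-y)-\frac{h(y)}c+\frac{h(y)^2}{2c}\le\varphi(y).$$
Indeed, both sides vanish at 0, and the derivative of the left side is
$$(1-h(y))\Big(1-\frac{h'(y)}c\Big)=\frac{(1-h(y))\,g(y)}c\le g(y).$$
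Since $m_1=1$ and $\sum_{l\ge2}m_l=V(r_n)$, it follows that
$$\int L^+\le\sum_{l=1}^p\varphi(m_l)=c-1+cV(r_n)-Q_p.$$

By (8), $R(r_n)\le Q_p$. Thus $1+R(r_n)+\int L^+\le c(1+V(r_n))$. Lemma 4, inequality (10) and Lemma 2 complete the proof. ∎

The randomized lower bounds use a random block of requests that hides which request is its last. Fix an integer $q\ge4$, and let $m=M/q$ for an integer $1\le M\le q$. A *frame of size $m$ at time $T$* has slots $T+l/q$ for $l=1,\dots,M$. Independently for each $l$, a request is released in slot $l$ with probability $1/(q-M+l)$. These are the classical record probabilities of a random permutation. A telescoping product gives
$$\Pr(\text{a request after slot }l)=(M-l)/q\qquad(0\le l\le M).\tag{11}$$
So each slot holds the last request with probability $1/q$, and the frame is empty with probability $1-m$.

Fix $s\in[0,m]$. Let $\Theta$ be the largest $x\in[s,m]$ such that the system is ON throughout $(T+s,T+x]$. The *charge from offset $s$* is $\Theta-s$, plus 1 if the frame releases a request after $T+\Theta$. The controller really pays this amount, because such a request forces a wake-up after $T+\Theta$ and no later than its due time.

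**Lemma 6.** *For any deterministic on-line controller and any history up to $T$, the expected charge from offset $s$ is at least $m-s$.*

**Proof of Lemma 6.** The event $\lfloor q\Theta\rfloor=l$ depends only on the first $l$ slots. Given those slots, (11) shows that a later request has probability $m-l/q\ge m-\Theta$. Adding $\Theta-s$ proves the claim. ∎

**Proof of Theorem 3.** The upper bounds follow from Theorem 2 and Lemma 5.

For the lower bounds we construct a random *round*. For a number $S$, the round will have expected off-line cost at most $S$, while every deterministic controller pays at least $1+S$ for it in expectation, whatever the earlier history. Concatenating many independent rounds and averaging over the controller's random choices then gives $\rho(\sigma)\ge1+1/S$.

*Step 1: the basic round.* Fix an integer $\Delta\ge\sigma+4$. The round starts with an *opening request* due at $T_1$. Put $T_k=T_1+(k-1)\Delta$ and $z_1=1$. Frame $k$ starts at $T_k$ and has size $z_k$. All its requests are due at $T_{k+1}$. If its last request is released at $T_k+x_k$, set
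$$z_{k+1}=1-z_k+x_k\in\{1/q,\dots,1\}.$$
The round ends with the first empty frame, whose index we call $F$. The next round's opening request has window $[T_F+2,T_F+\Delta]$. The very first opening request also has slack $\Delta-2$. All slacks are at least $\sigma$. Let $Z=\sum_{k\le F}z_k$.

Put $z_k=0$ for $k>F$. By (11), the bound $0\le h'\le c$, and (4),
$$E[h(z_{k+1})\mid z_k=z]=\frac1q\sum_{l=1}^{qz}h\Big(1-z+\frac lq\Big)\le\int_{1-z}^1h+\frac{cz}q=h(z)-\Big(c-1-\frac cq\Big)z.$$
Summing over $k$ yields, for any initial size $z_1$,
$$E[Z]\le\frac{h(z_1)}{c-1-c/q}.\tag{12}$$
In particular, $F$ is finite almost surely.

*Step 2: the two costs.* The AP $[T_k,T_k+x_k]$ serves frame $k$ and all requests due at $T_k$. It costs $1+x_k=z_k+z_{k+1}$. Use these APs for $k=F-1,F-3,\dots\ge1$. If $F$ is odd, add the point $T_1$ at cost $1=z_1$. The off-line cost is therefore at most $Z$.

On-line, the frames' charges from offset 0 count disjoint costs, all incurred by $T_F+1$. By Lemma 6 their expected sum is at least $E[Z]$. Each opening request costs at least 1 more. The first forces a wake-up. For a later one, the system either stays ON throughout $(T_F+1,T_F+2]$ or wakes up in $(T_F+1,T_F+\Delta]$.

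We may thus take $S=E[Z]$. By (12), $\rho(\sigma)\ge c-c/q$. Letting $q\to\infty$ gives $\rho(\sigma)\ge c$ for every $\sigma$.

*Step 3: $\sigma<1/c$.* We change the beginning of each round. Fix a small rational $y>0$, and take $q$ such that $qy$ is an integer. Let the opening request be due at $T$. Draw an exponential variable $X$ with mean $1-\sigma$, and put $T_1=T+\min(X,y)$. If $X\le y$, release an extra request with window $[T_1,T_1+\sigma]$ and set $z_1=1$. Otherwise set $z_1=1-y$. The frames then proceed as before.

The off-line cost is at most $\min(X,y)+Z$. If $F$ is even, extend the first AP of Step 2 back to $T$. If $F$ is odd, replace the point $T_1$ by $[T,T_1]$ when $X\le y$, and by the point $T$ otherwise.

Let $\theta\in[0,y]$ be the largest number such that the controller is ON throughout $(T,T+\theta]$ if no new request appears. It pays at least $\min(X,\theta)$ for idling in $(T,T_1]$. If $\theta<X\le y$, it must also wake up in $(T+\theta,T_1+\sigma]$. In this event we charge frame 1 from offset $\sigma$. The wake-up and this charge have expected sum at least $z_1+(1-\sigma)$. In all other cases we charge frame 1 from offset 0. For the exponential distribution,
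$$E[\min(X,\theta)]+(1-\sigma)\Pr(\theta<X\le y)=E[\min(X,y)].$$
So the controller pays at least $1+S$ in expectation, where $S=E[\min(X,y)+Z]$.

Put $\eta=e^{-y/(1-\sigma)}$. By (12), the upper limit of $S$ as $q\to\infty$ is at most
$$\bar S=(1-\sigma)(1-\eta)+\frac{1-\eta\,g(y)}{c-1}.$$
From (4), $g(y)=(c-1)y+cy^2/2+O(y^3)$. Hence
$$\frac{(c-1)\bar S-1}{\eta}=(c-1)(1-\sigma)\big(e^{y/(1-\sigma)}-1\big)-g(y)=\frac{c\sigma-1}{2(1-\sigma)}\,y^2+O(y^3).$$
This is negative for small $y$. Therefore $\rho(\sigma)\ge1+1/\bar S>c$. ∎

**Proof of Theorem 4.** *(i)* Let $D$ be the sum of $1-w_G$ over the groups with $w_G<1/c$. By Lemmas 1 and 3 and Theorem 2,
$$E[J]\le J^*+(c-1)(H^*+D).$$
If $d\ge1$, then (1) and $\beta\le\gamma$ give $1-w_G\le|G|\gamma$. So $H^*+D\le J^*$.

If $d\ge1+2\gamma$, then
$$(1+\gamma)(1-w_G)\le1-w_G+\gamma\le(|G|-1)\gamma.$$
With $n$ groups we have $H^*\le n$. Therefore $(1+\gamma)(H^*+D)\le H^*+n\gamma+(N-n)\gamma=J^*$.

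*(ii)* On these inputs $D=0$, which gives the upper bound. For the lower bound, take the basic rounds from the proof of Theorem 3, and set $\beta=1/q$ and $d=\Delta+1/q$. A request in slot $l$ is realized by $l+1$ tasks, and an opening request by $2q+1$ tasks.

The releases form clusters of length at most 2, spaced with period $\Delta$, and each cluster has at most $(q+1)^2$ tasks. Burst realization does not shrink distances. Hence a closed interval of length $d$ contains at most $2(q+1)^2$ arrivals. For large $\Delta$ this is less than $K=q\Delta+1$. By Lemma 3, the lower bound $c-c/q$ applies, and it exceeds $\rho$ for large $q$.

*(iii)* Let every request be a single task, so that its slack is $d-\beta$. A round consists of an opening request due at $T$ and one frame of size $m$ at $T$. The next opening request is released at $T+d+2$. Assumption 1 holds once $K\ge q+1$, which is the case for small $\gamma$ because $\beta\le\gamma$.

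The frame's charge is incurred by $T+d+1$, so each opening request again costs at least 1 more. By Lemma 6, the controller pays at least $1+m$ per round in expectation. Off-line, stay ON from $T$ until the last release in the frame, or only at $T$ if the frame is empty. By (11), the expected total cost is at most
$$1+\frac{m^2}2+\frac m{2q}+(q+1)\gamma.$$
Take $q$ large, $m$ close to $\sqrt3-1$, and then $\gamma$ small. The ratio of the two bounds approaches $(1+\sqrt3)/2$. ∎
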